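# Output Codes Need Quadratically Many Nonzero Entries for Efficient Statistical Query Learning of Multi-Category Large Margin Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-category problem is often decomposed, before the data are seen, into sub-problems that are trained separately. We ask which decompositions preserve the efficiency of large margin classification. The data are noise-free and linearly separable in $R^d$ with margin $1/d$. Each sub-problem is solved by an arbitrary statistical query algorithm, and the results are combined by an arbitrary rule with no further access to the data.

For every fixed $K$, coupled training and the all-pairs method reach any fixed error at query cost $O(d^6)$ as $d\to\infty$. We give a condition that every pair of categories must satisfy if a decomposition is to keep its worst-case error bounded below $1/2$ at cost $d^r$. For $r$ independent of $K$, it forces an output code to have $\Omega(K^2)$ nonzero entries, so all-pairs is optimal in this measure up to a constant factor. It forces a code without zero entries to have $2^{\Omega(K)}$ columns. No complexity assumption is used.

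## 1. Motivation

Suppose that a label $y\in\{1,\ldots,K\}$ is to be predicted from an input $x$. A large margin method fits a vector of scores by solving

$$\hat{\mathbf f}=\arg\min_{\mathbf f\in\mathcal C}\sum_i\Psi_{Y_i}(\mathbf f(X_i)). \tag{1}$$

For some losses and function classes, (1) splits into independent problems. This happens for the one-versus-all method, the all-pairs method (Hastie and Tibshirani, 1998), and general output codes (Dietterich and Bakiri, 1995; Allwein et al., 2000). Such methods are simple and parallel, and one would like to know what is lost by using them.

Consistency does not decide the matter. Zhang (2004) proved infinite-sample consistency for both coupled and decoupled formulations. He favored the decoupled ones, regarded their comparison as unresolved, and left output codes outside his framework. Consistency of output codes was later studied by Ramaswamy et al. (2014). Rifkin and Klautau (2004) argued from experiments that the choice of decomposition matters little when the binary learners are strong.

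Earlier theoretical comparisons restrict the binary learners. Daniely et al. (2012) showed that short codes with randomly assigned rows have large approximation error when the binary hypothesis class has small VC dimension. They noted that powerful learners remove this obstacle. Indeed, Beygelzimer et al. (2019) gave a kernel that makes every one-versus-all sub-problem of a large margin problem separable, at a quasi-polynomial loss in the margin for fixed $K$. Intersections of halfspaces, which arise as one-versus-all sub-problems, are hard to learn (Klivans and Sherstov, 2007, 2009). However, a code is designed to survive the failure of some sub-problems. A lower bound for codes needs one distribution that defeats all of their learners together.

We prove such a bound in the statistical query model of Kearns (1998), for noise-free data in $R^d$ with margin $1/d$. Call a family of decompositions, one for each $K$, efficient if it learns at a cost polynomial in $d$ with an exponent independent of $K$. Coupled training and all-pairs are efficient. We show that an efficient family of output codes must have

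- $\Omega(K^2)$ nonzero entries, which matches all-pairs;
- $K^{1+\Omega(1)}$ columns;
- $2^{\Omega(K)}$ columns, if it has no zero entries.

These bounds hold even if the goal is only an error of $0.49$. They follow from one theorem about arbitrary decompositions, including those with non-binary sub-problems.

The closest lower bound in technique is that of Dagan and Feldman (2020), who showed that one round of statistical queries cannot efficiently learn a large margin halfspace. Our learners are fully adaptive, and are restricted only in which labels they can tell apart. We therefore construct a halfspace that must be discovered in many stages, and use the remaining categories to stop different learners at different stages.

Section 2 defines the model, and Section 3 states the general condition. Section 4 applies it to specific decompositions, and Section 5 concludes. The hard distributions are constructed and analyzed in the appendices.

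## 2. Decomposed Multi-Category Classification

Let $K\ge2$ and $[K]=\{1,\ldots,K\}$. Let $\mathcal D_d$ be the set of distributions of $(X,Y)\in R^d\times[K]$ with $\|X\|\le1$ for which there exist $w_1,\ldots,w_K$ such that, almost surely,

$$\sum_c\|w_c\|^2\le1,\qquad (w_Y-w_c)\cdot X\ge 1/d\quad\text{for all }c\ne Y. \tag{2}$$

A *decomposition* is a list $\Pi=(\Pi_1,\ldots,\Pi_M)$ of partitions of $[K]$. We write $\Pi_j(c)$ for the part of $\Pi_j$ that contains $c$. In sub-problem $j$, the label $Y$ is replaced by $\Pi_j(Y)$. The estimator (1) splits in this way when $\mathcal C$ is a product class and

$$\Psi_c(\mathbf f)=\sum_{j=1}^M\psi_j(\mathbf f_j,\Pi_j(c)),$$

where each $\mathbf f_j$ may be a vector. A fully coupled method corresponds to the single partition into singletons.

An *output code* is a matrix in $\{-1,0,1\}^{K\times M}$. Each column partitions the categories according to their entries. A binary learner usually discards the examples whose entry is zero. We let it see them, which only strengthens our lower bounds. For equally likely categories, the total size of the binary training sets is proportional to the number of nonzero entries.

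**Definition 1** *A scheme for $\Pi$ consists of $M$ learners and a decoder, which may share random bits.*

- *Learner $j$ adaptively submits at most $Q\ge1$ functions $\phi$ with values in $[-1,1]$. For each one, it receives a number within $\tau\in(0,1]$ of $\mathbf E\,\phi(X,\Pi_j(Y))$. It does not see the answers given to other learners.*
- *The decoder receives all queries and answers, and outputs any classifier $g:R^d\to[K]$.*

*The cost of the scheme is $Q/\tau^2$. Its worst-case error is the supremum of the expected value of $P(g(X)\ne Y)$, over distributions in $\mathcal D_d$ and valid ways of answering the queries.*

*The exponent $e(\Pi)$ is the infimum of those $r$ for which there is an $\varepsilon<1/2$ such that, for infinitely many $d$, some scheme of cost at most $d^r$ has worst-case error at most $\varepsilon$.*

**Remark 2** *Neither computation time nor the form of $g$ is restricted. Statistical queries cover the usual first-order methods for convex risk minimization (Feldman et al., 2017). Some restriction on access to the data is needed when the decoder is arbitrary, since otherwise the learners could simply forward their samples to it.*

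## 3. A Necessary Condition for Efficiency

The following definition describes a pair of categories that no learner sees in isolation.

**Definition 3** *Let $m\ge1$ be an integer. Two distinct categories $a,b$ are $m$-guarded in $\Pi$ if there are disjoint $m$-element sets $G_1,\ldots,G_T\subset[K]\setminus\{a,b\}$, with $T\ge0$, and categories $y_1,\ldots,y_T\in\{a,b\}$, such that each $\Pi_j$ satisfies at least one of the following:*

- *some part contains $\{a,b\}$;*
- *some part contains $G_s\cup\{y_s\}$ for some $s$.*

We call the sets $G_s$ *guards*. The proof of the next result is given in Appendices A and B.

**Theorem 4** *Fix $K$ and $\Pi$, and suppose that some pair is $m$-guarded in $\Pi$. For each fixed $r<m$, every scheme for $\Pi$ of cost at most $d^r$ has worst-case error at least $1/2-o(1)$ as $d\to\infty$, uniformly over schemes. In particular, $e(\Pi)\ge m$.*

In the hard distribution, almost all examples have label $a$ or $b$. The halfspace separating them depends on a chain of secret keys. Once the first $\ell-1$ levels of the chain are known, level $\ell$ can be found from a statistical signal that appears in only one of the two categories. A guard carries the opposite signal at one level, and so stops every learner that merges it with that category. Other learners may recognize the guard. The main point of the construction is that it tells them nothing about the level at which they are themselves stopped.

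We now turn Definition 3 into a numerical condition. For $a\ne b$, let $n_j(a,b)=\max(|\Pi_j(a)|,|\Pi_j(b)|)$, and define the *comparison weight*

$$\omega_t(a,b)=\sum_{j:\ \Pi_j(a)\ne\Pi_j(b),\ n_j(a,b)\le t}\frac1{n_j(a,b)}.$$

For $t\ge1$, a direct comparison of $a$ with $b$ contributes one. A comparison of larger groups contributes less, and contributes nothing if either group has more than $t$ members.

**Theorem 5** *Let $m\ge1$ be an integer, let $\Pi$ consist of $M$ partitions, and put*

$$t=16K\left(\frac{\ln(2M)}K\right)^{1/(m+1)}. \tag{3}$$

*If $e(\Pi)<m$, then $\omega_t(a,b)>1/(2m)$ for every pair $a\ne b$.*

**Proof** Assume that $\omega_t(a,b)\le1/(2m)$. By Theorem 4, it suffices to construct guards. For each partition that separates $a$ from $b$, let $S_j$ be the larger of $\Pi_j(a)$ and $\Pi_j(b)$, breaking ties arbitrarily. Its *type* is the one of $a,b$ that it contains. We need each $S_j$ to contain a guard $G_s$ whose $y_s$ is the type of $S_j$. Call a category *free* if it is different from $a,b$ and belongs to no guard chosen so far.

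First list the sets with $|S_j|\le t$ in increasing order of size. If the $i$-th has size $u$, then $i/u\le\omega_t(a,b)$, so $u\ge2mi$. We give these sets one guard each, in order. This is possible because at least $2mi-1-m(i-1)\ge m$ members of the $i$-th set are free when its turn comes. There are at most $t/(2m)$ such sets, so at most $t/2$ categories are used.

If any sets remain, then $t<K$. Put $H=(8K/t)^m\ln(2M)$, so that $H>1$. By (3),

$$t=16\cdot2^mH\ge32mH.$$

We choose at most $\lceil H\rceil$ further guards of each type. They use at most $4mH\le t/8$ categories. Throughout this process, each remaining set has at least $t-1-5t/8\ge t/4$ free members. It therefore contains a uniformly random $m$-set of free categories with probability at least

$$\left(\frac{t/4-m}{K}\right)^m\ge\left(\frac t{8K}\right)^m.$$

Hence each new guard can be chosen to serve at least this fraction of the unserved sets of its type. After $\lceil H\rceil$ steps, the number of such sets is at most $Me^{-\ln(2M)}<1$. ■

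## 4. Multi-Category Decompositions

In this section $m$ is a positive integer and $t$ is given by (3).

### 4.1 Coupled and All-Pairs Methods

The following upper bound is the statistical query version of the perceptron algorithm (Blum et al., 1998). We include a proof in order to fix the exponent.

**Proposition 6** *Suppose that for every pair $a\ne b$, some $\Pi_j$ has both $\{a\}$ and $\{b\}$ as parts. For fixed $K$ and $\varepsilon\in(0,1)$, there is a scheme of cost $O(d^6)$ with worst-case error at most $\varepsilon$. Hence $e(\Pi)\le6$.*

**Proof** Let $\delta=\varepsilon/(2K^2)$, $\eta=\delta/(6d)$ and $\tau=\eta/\sqrt d$. For a pair $a,b$, let $\sigma$ equal $1$ if $Y=a$, $-1$ if $Y=b$, and $0$ otherwise. A learner that sees $\sigma$ starts from $v=0$ and queries the probability of

$$E=\{\sigma\ne0,\ \sigma\,v\cdot X\le0\}.$$

It stops if the answer is at most $2\delta$. Otherwise it estimates $u=\mathbf E[\sigma X1_E]$ within Euclidean distance $\eta$ using $d$ queries, adds the estimate to $v$, and repeats.

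At each update, $\|u\|\le1$, $v\cdot u\le0$ and $(w_a-w_b)\cdot u\ge\delta/d$. Also $\|w_a-w_b\|\le\sqrt2$. By induction, after $N$ updates,

$$\|v\|\le\sqrt N+N\eta,\qquad (w_a-w_b)\cdot v\ge N(\delta/d-\sqrt2\eta).$$

It follows that $N\le8d^2/\delta^2$. At termination $P(E)\le3\delta$.

The decoder predicts a category that wins all its comparisons, if there is one. Its error is at most $3\delta\binom K2\le\varepsilon$. Both $Q$ and $\tau^{-2}$ are $O(d^3)$. ■

The proposition covers coupled training and the all-pairs code, which has $K(K-1)$ nonzero entries. Its queries vanish on the examples whose entry is zero.

### 4.2 General Output Codes

**Corollary 7** *An output code with $e(\Pi)<m$ has more than $K(K-1)/(6m)$ nonzero entries. Its length satisfies*

$$M\,(\ln(2M))^{1/(m+1)}>\frac{(K-1)K^{1/(m+1)}}{192\,m}.$$

**Proof** By Theorem 5, the sum of $\omega_t(a,b)$ over unordered pairs exceeds $K(K-1)/(4m)$. Two parts of a column, of sizes $u\le u'$, contribute $u$ to this sum if $u'\le t$, and zero otherwise.

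Let a column have part sizes $0\le u_1\le u_2\le u_3$. It contributes at most $2u_1+u_2\le\frac32(u_1+u_2)$, and it has at least $u_1+u_2$ nonzero entries. This proves the first claim. It also contributes at most $3t$, which gives the second. ■

Taking $m=7$, a code whose exponent is no larger than that of all-pairs has more than $1/48$ as many nonzero entries. Moreover, $e(\Pi)\to\infty$ as $K\to\infty$ along any family of codes of length $K^{1+o(1)}$. This includes fixed binary trees of categories with separately trained nodes.

### 4.3 Dense Output Codes

The codes of Dietterich and Bakiri (1995) have no zero entries. For such codes, redundancy of subexponential size cannot give a bounded exponent.

**Corollary 8** *If a code has no zero entries and $e(\Pi)<m$, then*

$$M\ge\tfrac12\exp\left(K/32^{m+1}\right).$$

*If zeros are allowed, but each sign occurs at least $\alpha K$ times in every column, then $e(\Pi)<m$ implies $M\ge\frac12\exp\left((\alpha/16)^{m+1}K\right)$.*

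**Proof** Whenever column $j$ separates $a$ from $b$, we have $n_j(a,b)\ge K/2$ in the first case and $n_j(a,b)\ge\alpha K$ in the second. Since $\omega_t(a,b)>0$, we must have $t\ge K/2$ or $t\ge\alpha K$, respectively. Now use (3). ■

In particular, every family of codes of polynomial length without zero entries has exponent $\Omega(\log K)$.

### 4.4 Decoupled and Partially Coupled Methods

The one-versus-all and decoupled formulations of Zhang (2004) use the $K$ partitions $\{\{c\},[K]\setminus\{c\}\}$. For $K\ge4$, any two disjoint guards with $y_1=a$ and $y_2=b$ satisfy Definition 3. Theorem 4 therefore gives $e(\Pi)\ge\lfloor K/2\rfloor-1$.

An intermediate approach trains the categories of a group $B_j$ jointly and merges all others into a background category. Here our condition is sufficient as well as necessary.

**Corollary 9** *Let $\Pi_j$ consist of the singletons of $B_j$ and the set $[K]\setminus B_j$, where $|B_j|\le K/2$. Assume that $\ln(2M)<K/32^{m+1}$. If every pair lies in some $B_j$, then $e(\Pi)\le6$. Otherwise $e(\Pi)\ge m$.*

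**Proof** The first claim follows from Proposition 6. For the second, $t<K/2$, so a pair that lies in no group has comparison weight zero. ■

## 5. Conclusion

Decompositions that are equally consistent can differ greatly in statistical query cost, even on noise-free large margin data. For the exponent to stay bounded as $K$ grows, every pair of categories must receive a constant comparison weight. Among output codes, all-pairs achieves this with the fewest nonzero entries, up to a constant factor.

The results are worst-case statements in which $d\to\infty$ for each $K$, and the required dimension may be very large. They do not cover decompositions chosen from the data, learners that communicate during training, or a decoder trained on further data. We have not determined whether an efficient code needs $\Omega(K^2)$ columns, or whether the code containing all bipartitions is efficient.

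## Appendix A. The Hard Distributions

Fix $K$, $m$, $\Pi$ and an $m$-guarded pair $a,b$. Asymptotic notation refers to $d\to\infty$, with constants depending on these choices, and $d$ is assumed large.

Three ingredients come from earlier work. The use of quadratic features to express a hard function through halfspaces is due to Klivans and Sherstov (2009). Daniely (2016) used low-degree polynomials that compute a parity on nearly balanced inputs. A secret that becomes visible only after another has been learned appears in the masked parity problem of Kasiviswanathan et al. (2011).

### A.1 Blocks and Copies

A *block* is a binary array. Its *key* selects one entry in each row. Its *sum* $h$ is the sum of the selected entries, and its *parity* is $h\bmod2$. To draw a block with a given parity means to draw uniformly among the arrays with that parity. The resulting law of $h$ does not depend on the key.

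Every block below has its own key. The keys are chosen independently and uniformly, and then fixed as parameters of the distribution.

Let $p=\lceil m\log_2d\rceil$, let $n=2^\lambda$ be the power of two in $[p^2,2p^2)$, and let

$$I=\{k\in\mathbb Z:\ |k-p/2|\le\sqrt p\,\ln p\}.$$

A *copy* of $v\in[n]$ consists of $\lambda$ independent $p\times2$ blocks whose parities are the binary digits of $v-1$. A copy is *good* if all its sums lie in $I$, and *bad* otherwise. Each parity has probability $1/2$, so Hoeffding's inequality shows that a copy of any $v$ is bad with probability at most

$$\beta=4\lambda e^{-2\ln^2p}.$$

Note that $n\beta\to0$.

### A.2 The Chain

Let $L=2T+1$. For $y\in\{a,b\}$, define a probability measure $\mu^y$ as follows.

- Set $i_1=1$, and draw $i_2,\ldots,i_L$ independently and uniformly from $[n]$.
- Set $i_{L+1}=1$ if $y=a$, and $i_{L+1}=2$ if $y=b$.
- For $\ell=1,\ldots,L$, let *level* $\ell$ consist of $n$ independent copies of $i_{\ell+1}$.

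The blocks are observed, and the indices are latent. Copy number $i_\ell$ is the *chosen copy* of level $\ell$.

A level is *regular* if at most $p$ of its copies are bad. Under $\mu^y$, a given level is irregular with probability at most

$$(n\beta)^p\le2^{-p}\le d^{-m}. \tag{4}$$

We reweight $\mu^y$ so that certain chosen copies are good. Let $\rho_1$ be the indicator that the chosen copy of level 1 is good. For $\ell\ge2$, let $\rho_\ell=1$ if level $\ell$ is irregular, and otherwise let

$$\rho_\ell=\frac{n\cdot1\{\text{copy }i_\ell\text{ of level }\ell\text{ is good}\}}{\text{number of good copies in level }\ell}.$$

Then $0\le\rho_\ell\le1+2/p$. For every value of the blocks,

$$\frac1n\sum_{i_\ell=1}^n\rho_\ell=1\qquad(\ell\ge2). \tag{5}$$

Call the even levels *strict for $a$* and the odd levels *strict for $b$*. For $0\le k\le L$, let $\mu^y_k$ be the measure whose density with respect to $\mu^y$ is

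$$\prod_{\ell\le k,\ \ell\text{ strict for }y}\rho_\ell .$$

Thus $\mu_0^y=\mu^y$. Put $\theta=(1+2/p)^L-1=o(1)$. All these densities are at most $1+\theta$.

**Lemma 10** *The mass of $\mu^y_k$ lies in $[1-\beta,1]$ and does not depend on the keys. Moreover, $\|\mu^y_k-\mu^y\|_1\le2\theta+\beta$.*

**Proof** Integrate out the levels in increasing order. Level 1 contributes a factor in $[1-\beta,1]$, which we bound above or below by a constant. Once level $\ell-1$ has been removed, $i_\ell$ occurs only in $\rho_\ell$, if at all. By (5), averaging over $i_\ell$ removes this factor, and level $\ell$ can then be integrated out. This proves the bounds on the mass.

The mass depends only on the joint law of the indices and sums, which does not involve the keys. Finally, the positive part of $\mu^y_k-\mu^y$ has mass at most $\theta$, so its negative part has mass at most $\theta+\beta$. ■

### A.3 Guards and Labels

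For each guard $s$, let $\ell_s$ be the level in $\{2s,2s+1\}$ that is strict for $y_s$. Define

$$\nu_s=\theta\mu_0^{y_s}+\mu^{y_s}_{\ell_s-1}-\mu^{y_s}_{\ell_s}. \tag{6}$$

This measure is nonnegative, because the density of $\mu^{y_s}_{\ell_s}$ exceeds that of $\mu^{y_s}_{\ell_s-1}$ by at most $(2/p)(1+2/p)^{L-1}\le\theta$. Its mass is at most $\theta+\beta$.

Guard $s$ also has a *guard block* of size $2m\times q$, where $q=\lfloor\sqrt d/(4K)\rfloor$. Denote its sum by $h_s$. Match the $m$ possible odd values of $h_s$ with the members of $G_s$, and let $o_c$ be the value matched with category $c$.

Add the following components. Within each, the guard blocks are independent of each other and of the chain.

| Measure on the chain | Parities of the guard blocks | Label |
|---|---|---|
| $\mu_L^a$ | all even | $a$ |
| $\mu_0^b-\mu_1^b=(1-\rho_1)\mu^b$ | all even | $a$ |
| $\mu_L^b$ | all even | $b$ |
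| $\nu_s$, for $s=1,\ldots,T$ | only block $s$ odd | the $c\in G_s$ with $o_c=h_s$ |

By Lemma 10, the total mass is $2+o(1)$ and does not depend on the keys. Normalize it to obtain a distribution $\tilde D$. Let $D$ be $\tilde D$ conditioned on all levels being regular. The chain densities are bounded, so (4) gives

$$\|D-\tilde D\|_1=O(d^{-m}). \tag{7}$$

**Lemma 11** *There is a map from the blocks to $R^d$, independent of the keys, under which $D\in\mathcal D_d$ for every choice of keys.*

**Proof** For $\xi\in\{0,1\}$, let

$$P_\xi(h)=\prod_{k\in I,\ k\equiv\xi\ (\mathrm{mod}\ 2)}(h-k)^2.$$

Consider copy $i$ of level $\ell$, with sums $h^{(1)},\ldots,h^{(\lambda)}$. Writing $v_1,\ldots,v_\lambda$ for the digits of $v-1$, define

$$S_{\ell,i,v}=\prod_{u=1}^\lambda P_{1-v_u}(h^{(u)}),\qquad A_{\ell,i}=\sum_{u=1}^\lambda P_0(h^{(u)})P_1(h^{(u)}).$$

These are nonnegative integers. If the copy is bad, then $A_{\ell,i}\ge1$. If it is a good copy of $v$, then $A_{\ell,i}=0$, $S_{\ell,i,v}\ge1$, and $S_{\ell,i,v'}=0$ for $v'\ne v$.

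Set $F_{L+1,1}=1$ and $F_{L+1,v}=-1$ for $v\ne1$. For $\ell=L,\ldots,1$, set

$$F_{\ell,i}=\sum_{v=1}^nS_{\ell,i,v}F_{\ell+1,v}+(-1)^{\ell+1}C_\ell A_{\ell,i},$$

where $C_\ell$ is one more than the largest absolute value of the sum over $v$, taken over all $i$ and all values of the blocks. Let $F=F_{1,1}$.

If the first bad chosen copy is at level $\ell$, then $F$ has sign $(-1)^{\ell+1}$. If there is none, then $F$ has the sign of $F_{L+1,i_{L+1}}$. When all levels are regular, the chosen copies under $\mu_L^y$ are good at every level strict for $y$. In the second row of the table, the chosen copy of level 1 is bad. Hence, under $D$, we have $F\ge1$ when the label is $a$, and $F\le-1$ when it is $b$.

Let $C=1+\max|F|$. Define the scores

$$f_a=F,\qquad f_b=-F,\qquad f_c=C\left(1-2(h_s-o_c)^2\right)\quad(c\in G_s),$$

and give all other categories the score zero. A category in a guard has score $C$ when it is the label, and at most $-C$ otherwise. Thus the score of the label always exceeds every other score by at least one.

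Since $|I|=O(\sqrt p\ln p)$ and $\lambda=O(\ln p)$, the polynomial $F$ has degree at most some $\Delta=O(\sqrt p\ln^2p)$ that is independent of the keys. The recursion also gives $\ln C=O(\sqrt p\ln^3p)$. As $p=O(\ln d)$, all scores are bounded by $d^{o(1)}$ on all inputs.

Write the bits as $\pm1$ variables. Take as features all multilinear monomials of degree at most $\Delta$ in the chain bits, and all those of degree at most two in the guard bits. The chain has $p^{O(1)}$ bits, so there are $d^{o(1)}$ features of the first kind. There are at most $(2Kq)^2+1\le d/4+1$ of the second.

Divide the features by $\sqrt d$ and pad with zeros to obtain $X\in R^d$ with $\|X\|\le1$. By Parseval's identity, the monomial coefficients of each score have Euclidean norm at most $d^{o(1)}$. After normalizing the weights, the margin is at least $d^{-1/2-o(1)}\ge1/d$, which proves (2). ■

## Appendix B. Proof of Theorem 4

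By Lemma 11, queries and classifiers may be regarded as functions of the blocks.

Suppose that some keys are declared *hidden*. For two key-dependent measures, write $\nu\approx\nu'$ if

$$\mathbf E_{\text{hidden keys}}\left(\int\phi\,d\nu-\int\phi\,d\nu'\right)^2\le d^{-m+o(1)},$$

uniformly over the values of the other keys and over functions $\phi$ of the observed variables, with $|\phi|\le1$, that do not depend on the hidden keys. By the triangle inequality in $L_2$, we may chain $d^{o(1)}$ such relations with a common bound, and take bounded linear combinations with fixed coefficients. We may also take the product of both sides with a probability measure that does not depend on the hidden keys.

The first lemma is the standard Fourier argument for parities (Blum et al., 1994).

**Lemma 12** *Let $\nu$ be a nonnegative measure of mass at most one on $(U,\xi,Z)$, where $\xi$ is a bit and $Z$ is a block with a hidden key. Assume that the marginal of $(U,\xi)$ does not depend on that key, and that given $(U,\xi)$, the block $Z$ is drawn with parity $\xi$. Let $\nu'$ be obtained by replacing $Z$ with an independent uniform block. Then $\nu\approx\nu'$.*

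**Proof** Fix all other keys, and let $\chi(z)=(-1)^{h(z)}$. The conditional density of $Z$ with respect to the uniform law is $1+(-1)^\xi\chi(z)$. The difference of the two integrals is therefore $\mathbf E_z[\chi(z)\psi(z)]$, where $z$ is uniform and

$$\psi(z)=\int(-1)^\xi\phi(U,z)\,d\nu.$$

The function $\psi$ is bounded by one and does not depend on the key. Distinct keys give distinct characters $\chi$. By Parseval's identity, the mean square difference is at most the reciprocal of the number of keys. That number is $2^p$ or $q^{2m}$, and both are $\Omega(d^m)$. ■

**Lemma 13** *Let $1\le\ell\le L$, and suppose that all keys of levels $\ell,\ldots,L$ are hidden. For $y\in\{a,b\}$:*

*(i) if $k<\ell$, then $\mu_k^y\approx\nu$ for a measure $\nu$ that depends only on the keys of levels below $\ell$;*

*(ii) if $k\ge\ell$, then $\mu^y_k\approx\mu^y_\ell$.*

**Proof** Let $u\in\{\ell,\ldots,L\}$ be a level such that $\rho_u$ is not a factor in the density of $\mu_k^y$. The density then does not involve the blocks of level $u$. By Lemma 12, we can replace these blocks by uniform ones, one at a time.

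If $u<L$, the latent index $i_{u+1}$ now occurs only in $\rho_{u+1}$, if at all. By (5), dropping this factor leaves the measure of the observed variables unchanged. We can then replace level $u+1$, and continue up to level $L$. There are $d^{o(1)}$ blocks in total, so

$$\mu_k^y\approx\mathcal U_u\,\mu^y_{\min(k,u-1)}, \tag{8}$$

where $\mathcal U_u$ replaces levels $u,\ldots,L$ by independent uniform blocks. The right side depends only on the keys of levels below $u$.

For (i), take $u=\ell$. Claim (ii) is trivial if $\ell=L$. Otherwise, let $u$ be the member of $\{\ell,\ell+1\}$ that is not strict for $y$. The right side of (8) is then the same for all $k\ge\ell$. ■

We now assign hidden keys to each learner $j$.

- If $\Pi_j$ merges $a$ and $b$, put $\ell=1$ and hide the keys of all levels.
- Otherwise choose $s$ such that a part of $\Pi_j$ contains $G_s\cup\{y_s\}$. Put $\ell=\ell_s$, and hide the keys of levels $\ell,\ldots,L$ and the key of guard block $s$.

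The keys of level $L$ are hidden for every learner.

**Lemma 14** *Let $D_j$ be the joint law of the blocks and $\Pi_j(Y)$ under $D$. There is a possibly signed measure $D_j^0$, independent of the hidden keys of learner $j$, such that $D_j\approx D_j^0$.*

**Proof** By (7), we may work with $\tilde D$. We omit its normalizing constant, which does not depend on the keys. Each component is the product of a chain measure and a probability law for the guard blocks and the observed part $\Pi_j(Y)$. By Lemma 13(i), it suffices to reach a combination of such products in which the second factors involve no hidden key, and the chain measures are of the form $\mu_k^y$ with $k<\ell$.

Suppose first that $\Pi_j$ merges $a$ and $b$, so $\ell=1$. No guard key is hidden. The first three rows of the table have the same second factor. By Lemma 13(ii), their chain measures add up to

$$\mu_L^a+\mu_0^b+(\mu_L^b-\mu_1^b)\approx\mu_1^a+\mu_0^b=\mu_0^a+\mu_0^b.$$

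Every guard level is at least two, so the same lemma gives $\nu_s\approx\theta\mu_0^{y_s}$ for all $s$. This is the required form.

Now suppose that $\ell=\ell_s\ge2$. The observed part is constant on $G_s$, so Lemma 12 allows us to replace guard block $s$ by a uniform block in every component. After this, no second factor involves a hidden key. Moreover, the components with chain measures $\mu_L^{y_s}$ and $\nu_s$ now have the same second factor. By (6) and Lemma 13(ii),

$$\mu_L^{y_s}+\nu_s=\theta\mu_0^{y_s}+\mu_{\ell-1}^{y_s}+(\mu_L^{y_s}-\mu_\ell^{y_s})\approx\theta\mu_0^{y_s}+\mu_{\ell-1}^{y_s}.$$

The remaining components are treated individually.

- Let $y'$ be the member of $\{a,b\}$ other than $y_s$. Level $\ell$ is not strict for $y'$, so $\mu_L^{y'}\approx\mu_\ell^{y'}=\mu_{\ell-1}^{y'}$.
- The measure $\mu_0^b-\mu_1^b$ already has the required form, as does $\nu_{s'}$ when $\ell_{s'}<\ell$.
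- If $\ell_{s'}>\ell$, then Lemma 13(ii) cancels the last two terms of (6), giving $\nu_{s'}\approx\theta\mu_0^{y_{s'}}$.

Distinct guards have distinct levels, so these are all the cases. ■

**Proof of Theorem 4.** Consider a scheme with $Q/\tau^2\le d^r$. Answer a query $\phi$ of learner $j$ by $\int\phi\,dD_j^0$ whenever this answer is valid, and by the true expectation otherwise.

Fix the random bits of the scheme. Define the *reference run* by always giving the answer $\int\phi\,dD_j^0$, and let $g_0$ be its output. In this run, the queries of each learner do not depend on its hidden keys. By Lemma 14, Markov's inequality and a union bound, the probability over the keys that some reference answer is invalid is at most

$$MQ\,d^{-m+o(1)}/\tau^2\le d^{r-m+o(1)}=o(1).$$

Outside this event, the actual output equals $g_0$.

The classifier $g_0$ does not depend on the keys of level $L$. Extend $\mu^a$ and $\mu^b$ by independent even guard blocks. Counting only the first and third rows of the table, Lemma 10 and (7) give

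$$P_D(g_0(X)\ne Y)\ge\tfrac12\left[\mu^a(g_0\ne a)+\mu^b(g_0=a)\right]-o(1).$$

The measures $\mu^a$ and $\mu^b$ differ only in the prescribed parities of level $L$. With the keys of this level hidden, Lemma 12 shows that $\mu^a\approx\mu^b$. The expectation of the bracket is therefore at least $1-o(1)$.

Thus the error of the scheme, averaged over the keys and its random bits, is at least $1/2-o(1)$. Some fixed choice of keys attains this bound, and the corresponding $D$ belongs to $\mathcal D_d$ by Lemma 11. None of the $o(1)$ terms depends on the scheme. ■
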